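# Counting Clones: The Approximability of Node Splitting in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A mini-bucket bound is obtained by cloning variables of a Bayesian network until its treewidth is at most some limit $w$. We determine, up to a constant factor, how well the number of clones can be minimized in polynomial time for fixed $w$. First, we give an $O(w)$-approximation that runs in time $f(w)\,n^{O(w)}$ on every network for which treewidth $w$ is attainable. Second, we show that for all large $w$ a factor $\Omega(w)$ is unavoidable unless NP = ZPP. The lower bound holds for networks with at most two parents per node, and it persists when the algorithm may exceed the treewidth limit by a fixed constant factor. The number of split variables is known to admit an $O(\log w)$-approximation. Under the same assumption, the two standard objectives for node splitting are therefore exponentially far apart in their approximability.

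## 1 INTRODUCTION

When a Bayesian network is too densely connected for exact inference, mini-bucket elimination can still bound the probability of evidence and of a most probable explanation (Dechter & Rish, 2003). Choi, Chavira, and Darwiche (2007) showed that these bounds come from exact inference in a *split network*, in which some variables hand over children to clones. Designing a mini-bucket heuristic thus amounts to choosing splits that bring the treewidth under a limit $w$.

Their work isolates two objectives for this choice. The classical mini-bucket heuristic aims at few *clones*, since every further clone can loosen the bound. Their jointree heuristic aims at few *split variables*, since branch-and-bound search need only branch on those. Both heuristics are greedy, and neither comes with a guarantee.

The second objective is the minimum $w$-cutset problem, which can be approximated within $O(\log w)$ (Gupta, Lee, Li, Manurangsi, & Włodarczyk, 2019). This paper settles the order of approximability of the first. For each fixed $w$, we give a polynomial-time strategy that uses $O(w)$ times the fewest possible clones. We then show that for large $w$, unless NP = ZPP, no polynomial-time strategy improves on this by more than a constant factor. This remains so if the strategy may use treewidth $2w$, or any other fixed multiple of $w$, while being compared with the optimum for $w$.

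Both results come from set cover. A cluster of about $w$ variables costs about $w$ clones to detach, and it can host about $2^w$ factors with distinct scopes. Choosing clusters greedily loses the logarithm of that number. The work lies in making this picture valid for arbitrary networks, and in forcing the loss when any set of variables can serve as a cluster.

Section 2 defines the problem, reviews earlier work and states the two theorems. Section 3 gives two structural lemmas. Section 4 presents the strategy and Section 5 the lower bound, and Section 6 concludes. Appendix A contains the proofs. Appendix B relates the results to split variables and to mini-bucket elimination.

## 2 MINIMUM-CLONE SPLITTING

We represent a network by the family $E$ of its CPT *scopes*, each consisting of a variable and its parents. The definitions apply to any finite family of sets of variables, with repetitions and empty sets allowed. We write $n$ for the size of the network's graph.

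**Definition 1** *A* splitting *of $E$ partitions the occurrences of each variable into nonempty classes, called its* copies. *A variable is* split *if it has several copies. The number of* clones *is the number of copies minus the number of variables. The* width *is the treewidth of the graph in which two copies are adjacent when a scope uses both. We write $c_w(E)$ for the fewest clones in a splitting of width at most $w$.*

This is the node splitting of Choi et al. (2007). The copy in a variable's own CPT is the original node, and the other copies become new roots. Width $w$ is attainable exactly when every scope has at most $w+1$ variables. Restricting a splitting shows that $c_w(S)\le c_w(E)$ for $S\subseteq E$.

For graphs, the operation is known as vertex splitting. Baumann, Pfretzschner, and Rutter (2023) solve the problem in linear time for treewidth one. For each fixed treewidth, they show that it is fixed-parameter tractable in the number of splits. Hardness has also been studied for other target classes (e.g., Jana, Roy, & Sandeep, 2026). We know of no earlier approximation guarantee or inapproximability bound for the number of clones at general $w$.

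More is known about reducing treewidth by deletion. Bidyuk and Dechter (2004) connect $w$-cutsets with set multi-cover, and Gupta et al. (2019) give the $O(\log w)$-approximation mentioned above. For weighted vertex deletion, Włodarczyk (2025) gives a ratio that depends only on $w$. For edge deletion, Bansal, Reichman, and Umboh (2017) give the ratio $O(\log n\log\log n)$. These objectives differ from ours: one split variable may need many clones, and one clone may take over many edges.

Our results are as follows.

**Theorem 1** *There is a deterministic algorithm that, given $w$ and a Bayesian network whose scopes $E$ have at most $w+1$ variables each, returns a splitting of width at most $w$ with $O(w+1)\cdot c_w(E)$ clones. It runs in time $f(w)\,n^{O(w+1)}$ for a computable function $f$.*

**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. Fix integers $W\ge w\ge 2$ such that*
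$$\rho=\gamma\, w\,(w/W)^{84}\ \ge\ 1 .$$
*Unless* NP = ZPP, *no deterministic polynomial-time algorithm always returns a splitting of width at most $W$ with at most $\rho\, c_w(E)$ clones. This holds even for two-layer networks of binary variables with at most two parents per node.*

When $W/w$ is bounded by a constant, $\rho=\Omega(w)$. Our $\gamma$ is very small, so Theorem 2 is a statement about large $w$.

## 3 CUTTING SPLIT NETWORKS

Both theorems use two facts about a splitting whose tree decomposition has bags of size at most $k$. The first cuts it into parts that interact little.

**Lemma 1** *Take a splitting of $E$ of width less than $k$, and mark $P$ of its copies. Then $E$ can be partitioned into at most $1+6P/k$ parts, each using at most $3k$ copies that are marked or also used by another part.*

The second describes how scopes hang on a given set of variables.

**Definition 2** *Let $Z$ be a set of variables. Link two scopes if they share a variable outside $Z$. The connected classes of scopes are the $Z$-*bridges. *The variables of a bridge that lie in $Z$ form its* attachment, *and the others form its* interior.

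*Given a splitting and a tree decomposition of it, a bridge is* anchored *if no interior variable is split and one bag contains all the copies of attachment variables that the bridge uses.*

**Lemma 2** *If a splitting has $c$ clones and its bags have size at most $k$, then all but at most $c+k(|Z|+c)$ of the $Z$-bridges are anchored.*

## 4 A GREEDY SPLITTING STRATEGY

Let $k=w+1$ and $r=3k$. The *boundary* $\partial S$ of $S\subseteq E$ is the set of variables that occur both in $S$ and in $E\setminus S$.

**Definition 3** *A set $S\subseteq E$ is* light *if $|\partial S|\le r$ and $c_w(S)\le r$.*

Light sets are a form of the protrusions used by Fomin, Lokshtanov, Misra, and Saurabh (2012). A partition into $p$ light sets gives a splitting of width at most $w$ with at most $2rp$ clones: give each part its own copies, and split it optimally. Conversely, apply Lemma 1 to an optimal splitting, marking the at most $2c_w(E)$ copies of split variables. This shows that

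$$E \text{ has a partition into at most } 1+12\,c_w(E)/k \text{ light sets.}\tag{1}$$

Covering the scopes greedily by light sets would lose a factor $\log n$. To avoid this, we use an existing partition to bundle the scopes into $2^{O(w)}$ units per part, and we cover the units. The plan of using a solution to find a smaller one follows Gupta et al. (2019).

**Proposition 1** *Given a partition of $E$ into $p$ light sets, one can compute in time $f(w)\,n^{O(k)}$ a partition into at most $30k+720\,c_w(E)+p/2$ light sets.*

---

**Algorithm 1** FEW-CLONES($E,w$): returns a splitting of width at most $w$.

1: **if** $c_w(E)\le r$ **then return** an optimal splitting
2: $\mathcal S\leftarrow$ the partition of $E$ into single scopes
3: **while** Proposition 1 applied to $\mathcal S$ gives fewer parts **do**
4: $\quad\mathcal S\leftarrow$ the new partition
5: **return** the splitting that gives each part of $\mathcal S$ its own copies and splits it optimally

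---

## 5 A MATCHING LOWER BOUND

For a family $H$ of scopes, let $\kappa_s(H)$ be the fewest sets of at most $s$ variables such that every scope lies within one of them. We call these sets *clusters*. Lemma 1, with all copies marked, turns a splitting with few copies into a cover by few clusters. The clusters are about three times as large as the width. We therefore need $\kappa_s$ to be hard to approximate even when $s$ is enlarged. We show this in two steps.

### 5.1 SET COVER WITH FEW TAGS

The first step produces hard set cover instances in which each set is described by $O(w)$ tags.

**Definition 4** *A* tagged instance *is a set cover instance of the following form.*

- *Its sets are named by the* pairs *$(a,\lambda)\in A\times\Lambda$. We call $\lambda$ the* type *of the pair.*
- *Each type $\lambda$ has a set $\Phi(\lambda)$ of at most $w/4$* features.
- *There is an indexed family of* groups. *A group is a set of pairs with at most one pair of each type. Each pair is in at most $w/4$ groups.*
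- *Each element is of the form $(g,Y)$, for a group $g$ and a set $Y$ of features. It is covered by $(a,\lambda)$ iff $(a,\lambda)\in g$ and $Y\subseteq\Phi(\lambda)$.*
- *The elements of any one group can be covered by at most $w$ pairs.*

*We write $\tau$ for the size of a smallest cover.*

**Proposition 2** *There is an absolute constant $\gamma_1>0$ such that, for every sufficiently large fixed $w$, a randomized polynomial-time reduction maps a 3-CNF formula to a tagged instance and a positive integer $\tau_0$ with these properties.*

- *$|\Lambda|$ depends only on $w$.*
- *If the formula is satisfiable, then always $\tau\le\tau_0$.*
- *Otherwise, $\tau>\gamma_1w\,\tau_0$ with probability at least $1/2$.*

The reduction builds on the partition systems of Lund and Yannakakis (1994) and Feige (1998), in the agreement form used by Moshkovitz (2015). There, every constraint has its own partition system, which would need too many features. We let all constraints share one pool of features. Each label comes in many versions with different features, and a constraint admits a random version that fits it. The number of groups per pair is then reduced by sampling, a standard device (see, e.g., Lee & Manurangsi, 2024).

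### 5.2 RULING OUT UNINTENDED CLUSTERS

If tags were used directly as variables, a slightly larger cluster could combine the tags of several pairs and cover far more than those pairs do. The second step prevents this. It takes many replicas of the instance and interlocks them using polynomials. An intended cluster serves many replicas at once. Any cluster acts like a single pair in all but a few of the replicas it serves.

**Proposition 3** *Let $w$ be fixed and sufficiently large, let $d=84$, and let $q$ be a power of two with $\sqrt w/4\le q\le\sqrt w/2$. From a tagged instance one can compute, in time polynomial for fixed $w$ and $|\Lambda|$, a family $H$ of scopes and a positive integer $M$ such that*
$$\kappa_w(H)\le \frac{\tau M}{q^d}\qquad\text{and}\qquad \kappa_s(H)\ge\frac{\tau M}{2(s/q)^d}\quad\text{for all } w\le s\le w^2 .$$

Theorem 2 follows after each scope of $H$ is simulated by nodes with two parents.

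## 6 CONCLUSION

For large fixed $w$, and assuming NP ≠ ZPP, the best polynomial-time ratio for minimizing clones is $\Theta(w)$. Choi et al. (2007) argued for counting split variables because that count governs the size of the search space. Our results add a second reason: in the worst case, it can be optimized much more accurately.

Algorithm 1 is not meant for practical use. We leave open whether its ratio can be achieved in time $f(w)\,n^{O(1)}$. We also leave open what ratio is possible when the permitted width $W$ is much larger than $w$, where Theorem 2 gives no bound.

## A PROOFS

In a rooted tree decomposition, the bags containing a copy $y$ form a subtree $T_y$. We call its highest node the *top* of $y$.

**Proof of Lemma 1** Take a rooted binary tree decomposition with bags of size at most $k$. Assign each scope to a node whose bag contains its copies, and charge each marked copy to its top.

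Working upward, select a node if its subtree has charge at least $k$ after the subtrees of previously selected nodes are removed. At most $P/k$ nodes are selected. Closing them under least common ancestors gives a set $B$ with $|B|\le2P/k$. Removing $B$ leaves at most $1+2|B|$ components. Each has charge less than $k$ and at most two neighbors in $B$.

Form one part for each component and one for each node of $B$, for at most $1+6P/k$ in all. The part of a node uses at most $k$ copies. For the part of a component, at most $2k$ of its copies lie in the neighboring bags of $B$. Every other copy it uses occurs only in bags of that component. Such a copy is used by no other part, and fewer than $k$ of them are marked. $\square$

**Proof of Lemma 2** Interiors are disjoint, so at most $c$ bridges have a split interior variable. Consider any other bridge that is not anchored. Its interior is nonempty, since otherwise it is a single scope and lies in a bag. The interior is connected in the split graph and adjacent to every attachment copy that the bridge uses. Hence the nodes whose bags meet the interior form a subtree $T'$, which meets $T_y$ for every such copy $y$.

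By the Helly property of subtrees, two of these subtrees $T_y,T_{y'}$ are disjoint. Say the top of $y$ is at least as deep as that of $y'$. Then $T_{y'}$ avoids the whole subtree rooted at the top of $y$. As $T'$ meets both $T_y$ and $T_{y'}$, it contains the top of $y$.

The variables of $Z$ have at most $|Z|+c$ copies, and the bag at the top of each meets at most $k$ interiors. $\square$

### A.1 THE UPPER BOUND

We use two published tools. Tree decompositions of fixed width can be found, or ruled out, in linear time (Bodlaender, 1996). On labeled graphs of bounded treewidth, sets of vertices and edges that satisfy a fixed monadic second-order (MSO) formula and have maximum weight can be found in polynomial time, with an exponent independent of the formula and the width (Arnborg, Lagergren, & Seese, 1991).

**Lemma 3** *In time $f(w)\,n^{O(k)}$ one can (a) decide whether $c_w(E)\le r$ and, if so, find an optimal splitting, and (b) given a collection of $Z$-bridges, find a light set containing as many of them as possible.*

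**Proof of Lemma 3** A splitting with at most $r'\le r$ clones is described by $r'$ disjoint, possibly empty, sets of edges in the variable–scope incidence graph. Each set consists of edges at a single variable and represents one clone. Adjacency of copies is definable from these sets. Treewidth at most $w$ is characterized by a finite, computable list of excluded minors (Lagergren, 1998). Thus "$c_w(S)\le r'$" is an MSO property of $S$. Baumann et al. (2023) give an MSO encoding of splitting for graphs.

If $c_w(S)\le r$, then $S$ has treewidth at most $w+r$ before splitting. The treewidth of its incidence graph is at most one more. This gives (a).

For (b), try every set $X$ of at most $r$ variables. The sets $S$ with $\partial S\subseteq X$ are the unions of $X$-bridges. Discard the $X$-bridges of treewidth above $w+r$. What remains has treewidth at most $w+2r$.

A given $Z$-bridge whose interior avoids $X$ lies within one $X$-bridge. Put weight one on one scope of each such bridge. Then maximize the weight of a union $S$ of $X$-bridges subject to $c_w(S)\le r$. Every bridge counted is contained in $S$. When $X=\partial S$, every given bridge contained in $S$ is counted. The best result over all $X$ is therefore optimal. $\square$

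**Proof of Proposition 1** Let the parts be $S_1,\dots,S_p$, let $c=c_w(E)$, and let $Z=\bigcup_i\partial S_i$. Then $|Z|\le rp$. Every $Z$-bridge lies in one part $S_i$ and has its attachment in $\partial S_i$.

*Bundling.* Call a bridge *pendant* if, without splitting, it has a tree decomposition of width at most $w$ with its attachment in one bag. This can be tested by adding a clique on the attachment.

A bridge anchored in a decomposition of width at most $w$ is pendant. Indeed, restrict the decomposition to the copies that the bridge uses, and identify the copies of each variable. Those copies share a bag, so the result is a tree decomposition. Lemma 2, applied to $S_i$ and $\partial S_i$, now shows that $S_i$ has at most $r+2kr$ bridges that are not pendant.

Sort the pendant bridges of each $S_i$ by attachment into at most $2^r$ classes. Let $L=3\cdot10^4k^3$. Obtain $E^\circ$ from $E$ by replacing each class of at least $L$ bridges with one new scope, equal to their attachment. Call the $Z$-bridges of $E^\circ$ *units*. Each unit is light in $E^\circ$, and the number of units is at most
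$$p\,(r+2kr+L2^r)\le 2L2^rp .$$

*The optimum grows little.* Take an optimal splitting of $E$. If a replaced class has an anchored member, let its new scope use copies that this member uses, one per variable. These lie in a common bag. Otherwise, give the new scope fresh copies, of which there are at most $k$. By Lemma 2, the second case arises for at most $(c+k(rp+c))/L$ classes. Hence
$$c^\circ:=c_w(E^\circ)\le c+\frac{k(k+1)c+3k^3p}{L}\le 2c+10^{-4}p .$$

*Greedy covering.* By (1), $E^\circ$ has a partition into $p^*\le1+12c^\circ/k$ light sets. A unit contained in none of them has an interior variable on one of their boundaries. So there are at most $rp^*$ such units.

Using Lemma 3(b), repeatedly choose a light set containing the most uncovered units. If $u>rp^*$ units are uncovered, the next set contains at least $(u-rp^*)/p^*$ of them. After $\lceil p^*\ln(2\cdot10^4L2^r)\rceil$ steps, at most $rp^*+10^{-4}p$ remain, and we take each as a set of its own. The algorithm does not know $p^*$, so it uses the best stopping time. The resulting cover by light sets has size at most
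$$p^*\bigl(\ln(6\cdot10^8k^32^{3k})+1+3k\bigr)+10^{-4}p\ \le\ 30kp^*+10^{-4}p\ \le\ 30k+720c+p/2 .$$

*Restoring a partition.* We uncross as Svitkina and Tardos (2004) do. Checking one variable at a time gives
$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'| .$$
So if two light sets overlap, one of the two differences is light and can replace its set. Each replacement lowers the total size of the sets, so we reach a partition of $E^\circ$ in polynomial time.

Finally, replace each new scope by the class it stands for. Boundaries do not change. No further clones are needed, because the decomposition of each pendant bridge can be glued to a bag containing the copies used by the new scope. All parts remain light. $\square$

**Proof of Theorem 1** Line 1 and the optimal splittings in Line 5 are computed by Lemma 3(a). Single scopes are light, and the loop runs at most $|E|$ times.

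If the algorithm passes Line 1, then $c=c_w(E)>3k$. At termination the number $p$ of parts satisfies $p\le30k+720c+p/2$, so $p\le1460c$. The output has at most $2rp\le8760\,(w+1)\,c$ clones. $\square$

### A.2 HARD TAGGED INSTANCES

We start from the standard form of Label Cover given by the PCP theorem, the regular 3SAT instances of Feige (1998), and parallel repetition (Raz, 1998).

> There is an absolute integer $K\ge1$ such that, for each fixed $w\ge2$, a 3-CNF formula can be mapped in polynomial time to a biregular bipartite graph on $A\cup B$ with a surjection $\pi_{ab}:\Sigma\to\Sigma'$ on each edge. The alphabets depend only on $w$, and $|\Sigma|\le w^K$. An edge $ab$ is satisfied by labels $\alpha_a,\beta_b$ if $\pi_{ab}(\alpha_a)=\beta_b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $w^{-9}$ fraction.

Set
$$h=4K+8,\quad t=2^h,\quad m=\lfloor w/16\rfloor,\quad D=w^{K+1},\quad n_1=|A|\,D^{4m},\quad \eta=1/200 .$$
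Note that $h$ and $t$ are absolute constants. Throughout, $w$ is sufficiently large.

A type is a triple $(j,\alpha,x)$ consisting of a *pattern* $j\in\{0,1\}^h$, a label $\alpha\in\Sigma$ and a string $x\in[D]^{4m}$. Its features are $(i,x_i)$ for the positions $i\in[4m]$.

We also use $m$ Boolean variables, with literals $(u,e)\in[m]\times\{0,1\}$. A *random group* is drawn as follows.

1. Choose $b\in B$ uniformly. For each pattern $j$, independently choose a uniform neighbor $a_j$ of $b$.
2. Choose a uniform injection $\iota$ from the $2m$ literals into the positions $[4m]$. Choose a uniform assignment $\sigma$ of values in $[D]$ to its image. For a set $O$ of positions, let $\sigma_O$ be $\sigma$ with the positions in $O$ erased.
3. For each $\beta\in\Sigma'$, independently choose a uniform tuple $\psi(\beta)$ of $h$ distinct Boolean variables. For a tuple $\mathbf u=(u_1,\dots,u_h)$, let $O(j,\mathbf u)=\{\iota(u_i,1-j_i):i\in[h]\}$.
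4. For each $(j,\alpha)$, let $\beta=\pi_{a_jb}(\alpha)$ and $O=O(j,\psi(\beta))$. Independently choose a uniform string $x$ extending $\sigma_O$, and put the pair $(a_j,(j,\alpha,x))$ in the group.

The group has one element for each truth assignment $\nu\in\{0,1\}^m$. This element requires the features $(i,\sigma(i))$ for $i=\iota(u,\nu_u)$, $u\in[m]$.

The pair chosen for $(j,\alpha)$ covers every $\nu$ that equals $j$ on $\psi(\beta)$. It covers no other $\nu$, unless $x$ happens to agree with $\sigma$ at some position of $O$. Each fixed pair belongs to the random group with probability $1/n_1$.

For a function $f$ on strings and a partial assignment $\sigma'$, write $f(\sigma')$ for the mean of $f$ over the extensions of $\sigma'$. Let
$$\theta=\sqrt{2\ln(2w^K)/m}.$$
The next lemma is a form of a familiar entropy estimate, used for example by Raz (1998).

**Lemma 4** *Let $f>0$ satisfy $\max f/\min f\le2w^K$, and let $J$ be a set of at least $m$ positions unassigned by $\sigma'$. Extend $\sigma'$ to $\sigma''$ by giving a uniform position of $J$ a uniform value. Then $\mathbb E\,|f(\sigma'')-f(\sigma')|\le\theta f(\sigma')$.*

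**Proof of Lemma 4** Let $\mu$ be the distribution proportional to $f$ on the extensions of $\sigma'$. Its relative entropy from the uniform distribution is at most $\ln(2w^K)$. By superadditivity, the relative entropies $\Delta_i$ of its marginals have sum at most $\ln(2w^K)$.

Given the position $i$, the mean of $|f(\sigma'')/f(\sigma')-1|$ is the $\ell_1$ distance of the $i$th marginal from uniform. By Pinsker's inequality this is at most $\sqrt{2\Delta_i}$. Average over $i\in J$ and apply Cauchy–Schwarz. $\square$

**Lemma 5** *Suppose the formula is unsatisfiable, and fix a set $T$ of at most $mn_1/2$ pairs. With probability at most $w^{-1/5}$, a random group contains at most $\eta m$ pairs of $T$ and has all its elements covered by them.*

**Proof of Lemma 5** Call $(j,\alpha)$ a *hit* if its pair is in $T$. Call $\beta$ *active* if $\beta=\pi_{a_jb}(\alpha)$ for some hit $(j,\alpha)$.

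Let $F_{j,\alpha}(x)$ indicate that $(a_j,(j,\alpha,x))\in T$, and put
$$f_{j,\alpha}=F_{j,\alpha}+1/|\Sigma|,\qquad f_j=\sum_\alpha f_{j,\alpha}.$$
Lemma 4 applies to both functions. Over uniform $a_j$ and $x$,
$$\sum_j\mathbb E f_j=|T|/n_1+t\le m.\tag{2}$$
Given the choices in items 1–3 of the construction, the hits are independent, and $(j,\alpha)$ is a hit with probability $F_{j,\alpha}(\sigma_O)$.

We exclude several unlikely events and then exhibit an uncovered element.

*Step 1: no accidental agreement.* The probability that some chosen string agrees with $\sigma$ at one of its erased positions is at most $t|\Sigma|h/D=O(1/w)$.

*Step 2: every hit has $f_j(\sigma_O)\le m^4$.* There are at most $3m^2$ sets of at most two literals. By (2) and Markov's inequality, with probability $1-O(1/m)$ we have
$$f_j(\sigma_{O'})\le m^4/t\quad\text{for all } j \text{ and all } |O'|\le2.\tag{3}$$
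Call $(j,O)$ *fragile* if $f_j(\sigma_{O'})<f_j(\sigma_O)/t$ for every $O'\subseteq O$ with $|O'|\le2$. Under (3), a hit with $f_j(\sigma_O)>m^4$ is fragile.

Each tuple $\psi(\beta)$ is uniform and independent of items 1–2. So the expected number of fragile hits is at most
$$\sum_j\mathbb E\bigl[f_j(\sigma_O)\cdot\mathbf 1[(j,O)\text{ is fragile}]\bigr],$$
where $O=O(j,\mathbf u)$ for an independent uniform tuple $\mathbf u$.

Condition on $a_j$, $\mathbf u$ and $\sigma_O$. The $h$ positions of $O$ are then uniform distinct positions outside the domain of $\sigma_O$, and their values in $\sigma$ are independent and uniform. Restore them one at a time, but skip a position if restoring it would reduce $f_j$ below half its current value. By Lemma 4, each position is skipped with conditional probability at most $2\theta$.

If at most two are skipped, the skipped set $O'$ has $f_j(\sigma_{O'})\ge2^{-h}f_j(\sigma_O)$, so $(j,O)$ is not fragile. Fragility thus has conditional probability at most $\binom h3(2\theta)^3$. By (2), the expected number of fragile hits is $O(m\theta^3)$.

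*Step 3: each active label has one pattern.* Fix patterns $j\ne j'$. We count the pairs of hits $(j,\alpha)$, $(j',\alpha')$ that project to the same $\beta$ and both satisfy the bound of Step 2. Such hits share a tuple. In computing the expected count, we may therefore replace it by one independent uniform tuple $\mathbf u$.

Fix $\iota,\sigma,\mathbf u$, and let $O=O(j,\mathbf u)$. For each possible value $a$ of $a_j$, the numbers
$$m^{-4}\,F_{j,\alpha}(\sigma_O)\cdot\mathbf 1[f_j(\sigma_O)\le m^4],\qquad\alpha\in\Sigma,$$
sum to at most one and do not depend on $b$. Increase them to a distribution $P_a$. Define $P'_a$ in the same way from $j'$.

Label each $a\in A$ according to $P_a$. Label each $b\in B$ by choosing a random neighbor $a'$, drawing a label from $P'_{a'}$, and projecting it. The expected count is at most $m^8$ times the expected fraction of satisfied edges, so it is at most $m^8w^{-9}$. Summing over $j,j'$ gives $O(1/w)$.

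Outside the events excluded so far, all hits that project to an active $\beta$ have the same pattern $j(\beta)$.

*Step 4: most hits do not depend on the tuples.* The remaining events concern only items 1–3 and the set of hits. We may therefore generate the hits from independent uniform numbers $U_{j,\alpha}\in[0,1]$, declaring a hit when $U_{j,\alpha}<F_{j,\alpha}(\sigma_O)$.

Call $(j,\alpha)$ an *ideal hit* if $U_{j,\alpha}<F_{j,\alpha}(\sigma)$. The set $B_0\subseteq\Sigma'$ of projections of ideal hits is independent of $\psi$.

Restoring the positions of $O$ one at a time and applying Lemma 4 gives
$$\mathbb E\,|F_{j,\alpha}(\sigma_O)-F_{j,\alpha}(\sigma)|\le h\theta\,\mathbb Ef_{j,\alpha}.$$
By (2), the sets of hits and ideal hits have expected symmetric difference at most $h\theta m$. Except with probability $h\theta m^{1/4}$, they differ in at most $m^{3/4}$ members. In that case at most $m^{3/4}$ active labels lie outside $B_0$. If moreover there are at most $\eta m$ hits, then $|B_0|\le2\eta m$.

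*Step 5: the tuples expand.* A uniform tuple lies within a given set of $l$ Boolean variables with probability at most $(l/m)^h$. So the probability that the tuples of some $l\le2m^{3/4}$ labels of $\Sigma'$ lie within $l$ variables is at most
$$\sum_{l\ge1}\bigl(w^K\,m\,(2m^{-1/4})^h\bigr)^l=O(1/w).$$
Next, condition on $B_0$ with $|B_0|\le2\eta m$. The probability that the tuples of some $l\ge m^{3/4}$ labels of $B_0$ lie within $2l$ variables is at most
$$\sum_{m^{3/4}\le l\le2\eta m}\Bigl(\frac{2e\eta m}{l}\Bigr)^l\Bigl(\frac{em}{2l}\Bigr)^{2l}\Bigl(\frac{2l}{m}\Bigr)^{3l}\le\sum_{l\ge m^{3/4}}(4e^3\eta)^l=O(1/w).$$

*Conclusion.* The excluded events have total probability $O(m^{-1/4}\sqrt{\log w})\le w^{-1/5}$. Suppose that none occurs and that there are at most $\eta m$ hits.

We claim that any $l$ active labels have at least $l$ variables in their tuples. For $l\le2m^{3/4}$ this is the first part of Step 5. For larger $l$, at least $\lceil l/2\rceil$ of the labels are in $B_0$, and the second part applies.

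We now argue as Tovey (1984) does. By Hall's theorem, the active labels have distinct representatives among the variables of their tuples. Set the representative of each active $\beta$ to disagree with the corresponding bit of $j(\beta)$, and extend this to a truth assignment $\nu$. By Steps 1 and 3, no pair of $T$ covers $\nu$. $\square$

**Proof of Proposition 2** Draw $R=mn_1$ independent random groups. Discard, together with its elements, every group containing a pair that lies in more than $2m$ of the drawn groups. Let $\tau_0=tn_1$.

Each type has $4m\le w/4$ features, and each pair is in at most $2m\le w/4$ retained groups. The elements of a group can be covered by $t\le w$ pairs: fix any $\beta$, and for each $j$ take a label that projects to it. So we have a tagged instance, and $|\Lambda|=t|\Sigma|D^{4m}$ depends only on $w$.

Suppose a labeling $(\alpha_a),(\beta_b)$ satisfies all edges. Take the $\tau_0$ pairs $(a,(j,\alpha_a,x))$. In any group, the element $\nu$ is covered by the taken pair whose pattern is the restriction of $\nu$ to $\psi(\beta_b)$. Hence $\tau\le\tau_0$.

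Now suppose the formula is unsatisfiable, and let $\varepsilon=1/(1600K)$. By the Chernoff bound, a given group is discarded with probability at most $t|\Sigma|e^{-m/3}\le1/16$. So with probability at least $3/4$, at most $R/4$ groups are discarded.

There are at most $tw^Kn_1$ pairs. The number of sets $T$ of at most $\varepsilon R$ pairs is therefore at most
$$\bigl(etw^K/(\varepsilon m)\bigr)^{\varepsilon R}\le w^{R/40}.$$
For each such $T$, the probability that at least $R/4$ drawn groups satisfy the event of Lemma 5 is at most $2^Rw^{-R/20}$. So with probability at least $3/4$, this happens for no $T$.

Assume both good outcomes, and suppose $T$ is a cover of size at most $\varepsilon R$. Each pair is in at most $2m$ retained groups. Hence at most $2m|T|/(\eta m)\le R/4$ retained groups contain more than $\eta m$ pairs of $T$. At least $R/2$ groups then satisfy the event of Lemma 5, a contradiction.

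Thus $\tau>\varepsilon mn_1=(\varepsilon m/t)\,\tau_0$, and we may take $\gamma_1=\varepsilon/(32t)$. $\square$

### A.3 FROM TAGGED INSTANCES TO NETWORKS

**Proof of Proposition 3** Take the smallest extension field $\mathbb F$ of $\mathbb F_q$ with at least $|A|$ elements, and regard $A$ as a subset of $\mathbb F$. Let $\mathcal P$ be the set of polynomials in $\mathbb F[\xi,z]$ of degree less than $d$ in $\xi$ and at most one in $z$.

A *replica* is a vector $y=(y_\lambda)\in\mathcal P^\Lambda$. The number of replicas is $M=|\mathbb F|^{2d|\Lambda|}$. Each replica determines the following variables. Two replicas share a variable when they give it the same name.

- For each $v\in\mathbb F_q$, the *value variable* $\langle v,\ y|_{\xi=v}\rangle$.
- For each feature $\phi$, the *feature variable* $\langle\phi,\ (y_\lambda:\phi\notin\Phi(\lambda))\rangle$.
- For each group $g$, the *group variable* $\langle g,\ (y^g_\lambda)_{\lambda\in\Lambda}\rangle$. Here $y^g_\lambda=y_\lambda|_{z=a}$ if $(a,\lambda)\in g$, and $y^g_\lambda=y_\lambda$ if $g$ has no pair of type $\lambda$.

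The family $H$ has one scope for each replica $y$ and element $(g,Y)$. The scope consists of the $q$ value variables of $y$, its group variable for $g$, and its feature variables for $\phi\in Y$.

*The upper bound.* Fix a pair $(a,\lambda)$. Call two replicas equivalent if they differ only in coordinate $\lambda$, and there by $p(\xi)(z-a)$ for some $p\in\mathbb F_q[\xi]$ of degree less than $d$. There are $M/q^d$ classes.

On one class, the value variables take $q^2\le w/4$ names in all. The variables for features in $\Phi(\lambda)$ are constant on the class, and so are those for groups containing $(a,\lambda)$. Together these form a cluster of at most $w$ variables. For every replica in the class, it contains the scopes of all elements covered by $(a,\lambda)$. Doing this for each pair of an optimal cover gives $\kappa_w(H)\le\tau M/q^d$.

*The lower bound.* Let $Q$ be any set of at most $s$ variables. Say that $Q$ *sees* $y$ if it contains all value variables of $y$. This is necessary for $Q$ to contain a scope of $y$.

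A replica is determined by its restrictions to any $d$ values of $\xi$. Choose the $d$ values for which $Q$ has the fewest value variables. The AM–GM inequality then shows that $Q$ sees at most $(s/q)^d$ replicas.

For each type $\lambda$, let $\mathcal C_\lambda\subseteq\mathcal P$ consist of the polynomials that $Q$ reveals in one of two ways:

- as the unrestricted $\lambda$-entry of a feature or group variable; or
- by interpolation in $z$ from the $\lambda$-entries of two group variables, restricted at distinct points $a\ne a'$.

Then $|\mathcal C_\lambda|\le s+\binom s2\le s^2$. Call a seen replica *exceptional* if $y_\lambda\in\mathcal C_\lambda$ for all $\lambda$.

Suppose $y$ is seen and not exceptional, say $y_\lambda\notin\mathcal C_\lambda$. Consider the elements $(g,Y)$ whose scopes for $y$ lie in $Q$. Each has $Y\subseteq\Phi(\lambda)$, each of their groups contains a pair $(a,\lambda)$, and $a$ is the same for all of them. If any of these statements failed, $Q$ would reveal $y_\lambda$. So a single pair covers all these elements.

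If $y$ is exceptional, these elements belong to at most $s$ groups, so $ws$ pairs cover them.

We claim that at most $s^{40}$ replicas are exceptional. Two distinct members of $\mathcal P$ have the same restriction for fewer than $d$ values of $\xi$. So restriction to $20$ independent uniform values in $\mathbb F_q$ is injective on $\mathcal C_\lambda$ with probability at least
$$1-s^4(d/q)^{20}\ \ge\ 1-(4d)^{20}/w^2\ \ge\ 1/2 .$$
Let $y$ be a uniform exceptional replica, if there are any. Order $\Lambda$, and write $\mathrm H$ for entropy. Whenever the restriction is injective, the $20$ restrictions determine $y_\lambda$. Averaging and using subadditivity, with $v$ uniform in $\mathbb F_q$, gives
$$\mathrm H(y_\lambda\mid y_{<\lambda})\ \le\ 40\,\mathbb E_v\,\mathrm H\bigl(y_\lambda|_{\xi=v}\bigm| y_{<\lambda}\bigr)\ \le\ 40\,\mathbb E_v\,\mathrm H\bigl(y_\lambda|_{\xi=v}\bigm| y_{<\lambda}|_{\xi=v}\bigr).$$
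Summing over $\lambda$ yields $\mathrm H(y)\le40\,\mathbb E_v\mathrm H(y|_{\xi=v})\le40\log s$, because $y|_{\xi=v}$ names a variable of $Q$. This proves the claim.

Finally, take a cover of $H$ by $\kappa_s(H)$ clusters. For each replica, the pairs found above cover the tagged instance, so there are at least $\tau$ of them. Summing over replicas,
$$\tau M\le\kappa_s(H)\bigl((s/q)^d+ws^{41}\bigr).$$
Since $w\le s$ and $q\le\sqrt s$, we have $ws^{41}\le s^{42}\le(s/q)^{84}$. $\square$

**Proof of Theorem 2** Take $\gamma$ rational and small. The condition $\rho\ge1$ then makes $w$ as large as we need and gives $W\le w^{85/84}$. So $s=3(W+1)$ satisfies $w\le s\le6W\le w^2$.

Given a formula, apply Propositions 2 and 3. Let $V$ be the set of variables occurring in $H$, and put
$$C=\tau_0M/q^d,\qquad \bar c=\lfloor\rho wC\rfloor .$$

Build a network as follows. Each variable of $V$ is a root. For each scope of $H$, add $1+\bar c+(W+1)(|V|+\bar c)$ further roots, called its *hubs*. For each hub and each variable of its scope, add a leaf with these two as parents. All variables are binary and all CPTs uniform. The network has polynomial size.

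Run the supposed algorithm on it. Accept iff $|V|\le wC$ and the returned splitting has at most $\bar c$ clones.

*A satisfiable formula is always accepted.* Here $H$ is covered by at most $C$ clusters of size at most $w$, so $|V|\le wC$. Assign each scope to a cluster containing it, and give each cluster its own copies. The leaves of a scope's hubs use the copies of its cluster. The prior of each variable in $V$ uses any one of its copies.

This splitting has width at most $w$. Take a bag for each cluster, attach a bag that adds one hub for each of its hubs, and attach a bag of size three for each leaf. There are at most $wC$ clones, so the algorithm returns at most $\bar c$.

*Acceptance implies a small cover.* Apply Lemma 2 to the returned splitting with $Z=V$. Each hub, together with its leaves, gives one $V$-bridge. By the choice of their number, every scope of $H$ has an anchored hub. Let the scope use the copies of its variables that this hub's leaves use. They lie in a common bag.

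We obtain a splitting of $H$ of width at most $W$ with at most $|V|+\bar c\le2\rho wC$ copies. Lemma 1, with all copies marked, gives
$$\kappa_s(H)\le1+12\rho C\le13\rho C.$$
By Proposition 3 and $s/q^2\le96\,W/w$,
$$\tau\ \le\ 26\,\rho\,(s/q^2)^{84}\,\tau_0\ \le\ 26\cdot96^{84}\,\gamma\,w\,\tau_0\ \le\ \gamma_1w\,\tau_0$$
when $\gamma$ is small enough.

An unsatisfiable formula is therefore rejected with probability at least $1/2$. Thus NP ⊆ coRP, which implies NP = ZPP. $\square$

## B SPLIT VARIABLES AND MINI-BUCKETS

We first justify the comparison with split variables. Assume that all scopes have at most $w+1$ variables. If a splitting of width at most $w$ splits the variables $Z$, then the moral graph minus $Z$ has treewidth at most $w$. Conversely, suppose the moral graph minus $Z$ has treewidth at most $w$, and give every occurrence of a variable in $Z$ its own copy. Adding one bag per scope shows that this splitting has width at most $w$.

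Minimizing split variables is therefore treewidth-$w$ vertex deletion. For fixed $w\ge2$, this has a polynomial-time $O(\log w)$-approximation (Gupta et al., 2019, Corollary 3).

The lower bound can also be stated for mini-buckets directly. The *excess* of a run of mini-bucket elimination is its number of mini-buckets minus the number of network variables.

**Corollary 1** *Let $w,W,\rho$ be as in Theorem 2. Unless* NP = ZPP, *no deterministic polynomial-time heuristic, using at most $W+1$ variables per mini-bucket, always has excess within a factor $\rho$ of the least excess possible with at most $w+1$ variables per mini-bucket.*

**Proof of Corollary 1** By the correspondence of Choi et al. (2007, Algorithm 3 and Theorem 2), a run with excess $c$ and at most $W+1$ variables per mini-bucket gives a splitting of width at most $W$ with $c$ clones. So it suffices to show that, for a satisfiable formula, the network in the proof of Theorem 2 has a run with excess at most $wC$ and at most $w+1$ variables per mini-bucket.

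Eliminate the leaves and then the hubs exactly. Each hub leaves a factor over its scope, which we assign to that scope's cluster. Assign each remaining prior to a cluster containing its variable. Now eliminate $V$ in any order, using one mini-bucket per cluster whose factors mention the current variable. This last phase uses at most $wC$ mini-buckets, each with at most $w$ variables. $\square$
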